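# A Short Proof of Gordon's Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gordon's "Regret Bounds for Prediction Problems." The proof compares an infimum with a single function value, then integrates over a threshold. It needs no potential function, no summation by parts and no preliminary lemma. We also prove Gordon's specialization to divergence losses, without computing a dual function. Both bounds keep their original generality and constants.

## 1 The inference problem

A learner plays $T$ trials. On trial $t$ it announces a vector $w_t$, then sees a loss function $l_t$ and pays $l_t(w_t)$. Its prior knowledge is expressed by one more loss function, $l_0$. Losses may take the value $+\infty$, which lets $l_0$ rule out illegal predictions. They are always proper, that is, never $-\infty$ and somewhere finite. Write

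$$L_t=\sum_{i=0}^{t-1}l_i,\qquad M_t=\inf_w L_t(w).$$

We study the following rule, now usually called follow-the-regularized-leader or FTRL.

MAP ALGORITHM: On trial $t$, choose a minimizer $w_t$ of $L_t$.

Gordon's main result [Gor99, Theorem 1] supposes that the learner's loss on trial $t$ is at most $c_t(M_{t+1}-M_t)$, where the positive weights $c_t$ do not increase. It bounds the total loss by the weighted loss of any comparison vector $u$, plus a charge for the prior. His proof is an amortized analysis. It introduces a potential, proves a lemma about the change in potential, rescales that lemma on each trial, and pairs up terms from neighboring trials.

For equal weights, direct arguments are well known. The Strong FTRL Lemma [McM17] and the FTRL regret equality [Ora19, Lemma 7.1] both telescope the minimum values $M_t$. They sharpen the be-the-leader induction of [KV05], which accounts only for the smaller quantities $l_t(w_{t+1})\le M_{t+1}-M_t$. For unequal weights, the shortest route that we can assemble from the literature is to prove the regret equality at every horizon and then sum by parts. A summation of this kind appears, with time reversed, in recent work on discounted regret [YYZ26, Lemma 1].

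Our proof handles all nonincreasing weights in one displayed line. Its two ingredients are old: the telescoping sum underlies [Gor99, McM17, Ora19], and integration over a threshold is the layer cake representation [LL01, Theorem 1.13]. Our contribution is to combine them so that the intermediate statements disappear. The earlier proofs are already short, so the saving is modest, and for equal weights our argument is the usual one.

Section 2 gives the notation. Section 3 proves the main theorem and compares the proof with the earlier ones. Section 4 proves the specialization, [Gor99, Theorem 2].

## 2 Convex duality

We need duality only to read Gordon's statements. The dual of a function $f$ and its generalized Bregman divergence are

$$f^*(a)=\sup_w\,(a\cdot w-f(w)),\qquad \mathbb D_f(w|a)=f(w)+f^*(a)-w\cdot a .$$

Setting $a=0$ gives

$$L_t^*(0)=-M_t,\qquad \mathbb D_{L_t}(u|0)=L_t(u)-M_t. \tag{1}$$

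In particular, $\mathbb D_{l_0}(u|0)=l_0(u)-M_1$. The proof of the main theorem uses nothing else from this section.

We write $x\in\partial f(w)$ if $f(v)\ge f(w)+(v-w)\cdot x$ for every $v$. For proper $f$, this forces $f(w)$ to be finite. The definition of $f^*$ gives $a\cdot w-f^*(a)\le f(w)$ for every $a$. Hence $f^{**}\le f$, and

$$\mathbb D_{f^*}(a|w)\le \mathbb D_f(w|a). \tag{2}$$

A gauge is a closed convex function $g\ge0$ that is positively homogeneous. It may be asymmetric or take the value $+\infty$. Its polar is

$$g^\circ(y)=\inf\{\lambda\ge 0 \mid v\cdot y\le\lambda g(v)\text{ for all }v\}.$$

Passing to the infimum over $\lambda$ shows that

$$v\cdot y\le g(v)\,g^\circ(y)\quad\text{whenever both factors are finite.} \tag{3}$$

## 3 Proof strategy

Fix a threshold $s$, and keep only the trials whose weight is at least $s$. These trials form an initial segment of the game, so their increments $M_{t+1}-M_t$ telescope. Trial $t$ is kept for an interval of thresholds of length $c_t$, so integrating over $s$ restores the weights.

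### 3.1 Existence

We will assume only that each $L_t$ is bounded below. This certainly holds if the MAP predictions exist. The rest of this subsection compares our assumption with Gordon's, and is not used in the proof.

Gordon assumes the hypotheses of his Lemma 1. These say that the losses are closed and convex, and that there are closed convex functions $h_i$ which attain their minima and make $l_i-h_i$ convex. They also ask, for each $t$, for a point $\omega_t$ and vectors $x_i\in\partial(l_i-h_i)(\omega_t)$ such that $\partial l_0^*$ is nonempty at $a=-\sum_{i=1}^{t-1}x_i$.

These hypotheses imply ours. Each function $l_i(w)-w\cdot x_i$ is bounded below, by the subgradient inequality and the lower bound on $h_i$. The function $l_0(w)-w\cdot a$ is bounded below by the finite number $-l_0^*(a)$. The sum of these functions is $L_t$.

Gordon's lemma claims that the minimum is also attained, but that claim is false. On $\mathbb R^2$, take

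$$l_1(p,q)=\max(0,\,e^p-q),\qquad l_2(p,q)=|q|,$$

and let all other losses, including $l_0$, be zero. The hypotheses hold with $h_i=l_i$. But $L_3(p,q)\ge e^p>0$, while $L_3(p,0)\to0$ as $p\to-\infty$, so $L_3$ has no minimizer. The existence of predictions must therefore be read as an assumption in Gordon's theorems. His regret inequalities are unaffected.

### 3.2 The main bound

The following is [Gor99, Theorem 1], with $L_t$ and the ordering of the weights as specified in Sections 3.1–3.3 of that paper. Convexity is not required.

**Theorem 1** *Suppose that $L_1,\dots,L_{T+1}$ are bounded below. Let the constants $c_1\ge\dots\ge c_T>0$ and the functions $\tilde l_t$ satisfy*

$$\tilde l_t(w_t)\le c_t\,\bigl(L_t^*(0)-L_{t+1}^*(0)\bigr),\qquad t=1,\dots,T.$$

*Then for every $u$,*

$$\sum_{t=1}^T\tilde l_t(w_t)\le\sum_{t=1}^T c_t\,l_t(u)+c_1\,\mathbb D_{l_0}(u|0).$$

PROOF: We may assume that $l_0(u),\dots,l_T(u)$ are finite, since otherwise the right side is $+\infty$. Then every $M_t$ is finite. For $0<s\le c_1$, the trials with $c_t\ge s$ are $1,\dots,n$ for some $n$, so

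$$\sum_{t:\,c_t\ge s}(M_{t+1}-M_t)\;=\;M_{n+1}-M_1\;\le\;L_{n+1}(u)-M_1\;=\sum_{t:\,c_t\ge s}l_t(u)+\mathbb D_{l_0}(u|0).$$

Integrate over $s\in(0,c_1]$. The right side becomes the claimed bound. The left side becomes $\sum_t c_t(M_{t+1}-M_t)$, which is at least $\sum_t\tilde l_t(w_t)$ by (1) and the hypothesis. □

### 3.3 Comparison

Apart from the hypothesis, the proof uses one inequality, $\inf L_{n+1}\le L_{n+1}(u)$. The earlier routes use this inequality too, but they must first rearrange the sum to expose it. The amortized analysis does so with a one-step lemma and a pairing of adjacent potentials. The FTRL route does so with two identities, the regret equality and summation by parts. Both keep track of the differences $c_t-c_{t+1}$ and of a boundary term at the last trial. None of these steps is needed above.

Some argument about monotone weights is unavoidable. Let $r_0,\dots,r_T$ be real numbers with $r_0+\dots+r_n\ge0$ for every $n\ge 0$. Take $l_t(w)=r_tw$ on $\mathbb R$, except that $l_0=+\infty$ outside $[0,1]$. Then every $M_t$ is zero, $w_t=0$ is a MAP prediction, and the one-step hypothesis holds with $\tilde l_t=l_t$ for any positive weights. At $u=1$ the theorem says

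$$c_1r_0+\sum_{t=1}^T c_tr_t\ge0,$$

which is the one-sided form of Abel's inequality [Abe26]. So any proof of Theorem 1 also proves that inequality. Ours obtains the whole theorem with the single integration that one would use for this special case.

The same example shows that the ordering of the weights is necessary. Taking $r_k=1$, $r_{k+1}=-1$ for some $1\le k<T$, and all other $r_t$ zero, turns the conclusion into $c_k\ge c_{k+1}$.

## 4 General regret bounds

### 4.1 Preliminaries

Gordon's second theorem supplies the weights $c_t$ when the losses are divergences. The algorithm is now run on $l_0,m_1,\dots,m_T$, where $m_t$ is a lower approximation to a divergence $\mathbb D_{l_t}(\cdot|a_t)$. Accordingly, in this section

$$L_t=l_0+\sum_{i=1}^{t-1}m_i,\qquad M_t=\inf_w L_t(w).$$

We need a lower bound on $M_{t+1}-M_t$. The estimate below is Gordon's. He derives it by taking the dual of a shifted and scaled squared gauge, whereas we complete a square. That device is standard in later analyses, such as [JGS17], and we include the details to keep the account self-contained.

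### 4.2 The bound

**Theorem 2** *Suppose that the MAP algorithm, run on $l_0,m_1,\dots,m_T$, predicts $w_1,\dots,w_T$. Let $g$ be a gauge and let $1>\eta_1\ge\dots\ge\eta_T>0$. Assume for each $t$ that:*

*(a) $\partial m_t(w_t)$ is nonempty, and $m_t(w)\le\mathbb D_{l_t}(w|a_t)$ for all $w$, with equality at $w_t$;*

*(b) $\eta_t\,\mathbb D_{L_t}(v|a)\ge\frac12 g(v-w)^2$ for all $v$, $w$ and $a\in\partial L_t(w)$;*

*(c) $\mathbb D_{l_t^*}(a_t|w)\ge\frac12 g^\circ(a_t-a)^2$ for all $w$ and $a\in\partial l_t(w)$.*

*Then for every $u$,*

$$\sum_{t=1}^T m_t(w_t)\le\sum_{t=1}^T\frac{m_t(u)}{1-\eta_t}+\frac{\mathbb D_{l_0}(u|0)}{1-\eta_1}.$$

PROOF: As before we may assume $L_{T+1}(u)<\infty$, so that $M_t=L_t(w_t)$ is finite for $t\le T$.

Fix $t$, choose $x\in\partial m_t(w_t)$, and put $B=g^\circ(-x)$. By (a), the affine function $m_t(w_t)+(w-w_t)\cdot x$ lies below $l_t(w)+l_t^*(a_t)-w\cdot a_t$ and touches it at $w_t$. Hence $a_t+x\in\partial l_t(w_t)$. Now (c), (2) and (a) give

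$$\tfrac12B^2\le\mathbb D_{l_t^*}(a_t|w_t)\le\mathbb D_{l_t}(w_t|a_t)=m_t(w_t)<\infty. \tag{4}$$

Take any $w$ with $L_{t+1}(w)<\infty$, and put $A=g(w-w_t)$. Since $0\in\partial L_t(w_t)$, (b) and (1) give $L_t(w)-M_t\ge A^2/(2\eta_t)$, so $A$ is finite. The subgradient inequality and (3) give $m_t(w)\ge m_t(w_t)-AB$. Adding these two bounds,

$$L_{t+1}(w)-M_t\;\ge\; m_t(w_t)+\frac{A^2}{2\eta_t}-AB\;\ge\; m_t(w_t)-\frac{\eta_t}{2}B^2\;\ge\;(1-\eta_t)\,m_t(w_t).$$

The second inequality is $(A-\eta_tB)^2\ge0$, and the third is (4).

Taking the infimum over $w$ shows that $L_{t+1}$ is bounded below and that $m_t(w_t)\le(M_{t+1}-M_t)/(1-\eta_t)$. The weights $c_t=1/(1-\eta_t)$ are positive and nonincreasing. So Theorem 1 applies to the losses $l_0,m_1,\dots,m_T$ with $\tilde l_t=m_t$, and gives the result. □

## 5 Conclusion

Gordon's main bound follows by integrating the inequality $\inf L\le L(u)$ over the initial segments of the game picked out by the weights. His bound for divergence losses then follows by completing a square. The weights play no part in the algorithm, so they may be chosen after all the losses are known, provided that they satisfy the hypotheses of Theorem 1.

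## References

[Abe26] N. H. Abel. Untersuchungen über die Reihe $1+\frac m1x+\frac{m(m-1)}{1\cdot2}x^2+\cdots$. *Journal für die reine und angewandte Mathematik*, 1:311–339, 1826.

[Gor99] Geoffrey J. Gordon. Regret bounds for prediction problems. In *Proc. 12th Annual Conference on Computational Learning Theory*, pages 29–40, 1999.

[JGS17] Pooria Joulani, András György, and Csaba Szepesvári. A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds. In *Algorithmic Learning Theory*, 2017. arXiv:1709.02726.

[KV05] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[LL01] Elliott H. Lieb and Michael Loss. *Analysis*. American Mathematical Society, 2nd edition, 2001.

[McM17] H. Brendan McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18(90):1–50, 2017. arXiv:1403.3465.

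[Ora19] Francesco Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213, first version 2019.

[YYZ26] Sifan Yang, Wenhao Yang, and Lijun Zhang. Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292, 2026.
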